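\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}
\newtheorem{remark}{Remark}[section]
\newcommand{\T}{\mathscr{T}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}_{ad}}
\newcommand{\Hs}{\tilde H^s(\Omega)}
\newcommand{\ve}{\varepsilon}

\title{Fractional semilinear optimal control on Lipschitz polytopes: sharp rates and unbounded discrete states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the fully discrete and the variational discretization of a semilinear optimal control problem for the integral fractional Laplacian on a Lipschitz polytope, near a control that satisfies second order sufficient conditions. The known error bounds assume that the discrete states are uniformly bounded. We show that this can fail on shape regular meshes if $n\geq3$ and $s$ is small. We prove error bounds without it, on all shape regular meshes, for tracking-type costs and monotone nonlinearities of arbitrary growth whose size at different points of the domain is comparable. On quasi-uniform and algebraically graded meshes these two restrictions are not needed. In both settings the $L^2$-error is $O(h)$ for $s>\frac12$ and, if the data have slightly more than $\frac12-s$ derivatives, $O(h|\log h|^{1/2})$ for $s=\frac12$ and $O(h^{s+1/2})$ for $s<\frac12$. For both schemes these rates are attained on quasi-uniform meshes.
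\end{abstract}

\begin{keywords}
optimal control, integral fractional Laplacian, semilinear equations, finite elements, shape regular meshes, capacity, a priori error estimates.
\end{keywords}

\begin{AMS}
35R11, 49M25, 65N15, 65N30.
\end{AMS}

\section{Introduction}
This paper concerns the accuracy of finite element methods for the optimal control of a fractional semilinear equation. Let $\Omega\subset\R^n$, $n\geq2$, be a bounded Lipschitz polytope, and let $s\in(0,1)$, $\alpha>0$, and $\mathfrak a<\mathfrak b$. The problem is to minimize
\begin{equation}\label{eq:cost}
J(u,z):=\int_\Omega L(x,u(x))\,\mathrm dx+\frac\alpha2\int_\Omega|z(x)|^2\,\mathrm dx
\end{equation}
over the controls with $\mathfrak a\leq z\leq\mathfrak b$, where the state $u$ solves
\begin{equation}\label{eq:pde}
(-\Delta)^su+a(\cdot,u)=z\ \text{ in }\Omega,\qquad u=0\ \text{ in }\R^n\setminus\Omega.
\end{equation}
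Here $(-\Delta)^s$ is the integral fractional Laplacian and $a$ is nondecreasing in $u$. The assumptions on $a$ and $L$ are listed in section \ref{sec:assumptions}.

For the linear Dirichlet problem, regularity and finite element approximation are treated in \cite{AB,BLeN,BLiN,BN}. Linear--quadratic control is analyzed in \cite{DGO} and semilinear control in \cite{O1}. The exponent $\min\{1,s+\frac12\}$ appears in these two works, with an arbitrarily small loss, for smooth domains. Pointwise tracking and point sources are considered in \cite{OS1,OS2}. The work closest to ours is that of Ot\'arola \cite{O2} on Lipschitz polytopes. For piecewise constant controls and for the variational discretization of \cite{Hinze}, he proves the bounds in the first row of the table below \cite[Theorems 7.4 and 7.7]{O2}, under the hypothesis
\begin{equation}\label{eq:hyp}
\|u_\T\|_{L^\infty(\Omega)}\leq C\quad\text{for the discrete states $u_\T$ on all meshes $\T$.}
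\end{equation}
The extension to sparse control in \cite{BFOQ} keeps this hypothesis. Li and Wu \cite{LW} recently proved that the Ritz projection is stable in $L^\infty(\Omega)$ up to logarithms, for $s\leq\frac12$, quasi-uniform meshes, and domains with an exterior ball condition. For second order semilinear equations, error bounds that avoid an a priori hypothesis like \eqref{eq:hyp} can be found in \cite{BHSZ,CM,Vexler}.

The table shows bounds for the $L^2(\Omega)$-error of the control. In it, $h$ is the largest element diameter and $\zeta_0>0$ is a constant from \cite{O2}.
\begin{center}
\begin{tabular}{l|ccc}
 & $s<\frac12$ & $s=\frac12$ & $s>\frac12$\\[2pt]\hline
\cite{O2} & $h^{2s}|\log h|^{1+2\zeta_0}$ & $h|\log h|^{3+2\zeta_0}$ & $h|\log h|$\\
Theorem \ref{thm:main} & $h^{2s}$ & $h|\log h|$ & $h$\\
Theorem \ref{thm:main} with (C) & $h^{s+1/2}$ & $h|\log h|^{1/2}$ & $h$
\end{tabular}
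\end{center}
Our contributions are the following.
\begin{enumerate}[leftmargin=0.5cm]
\item \emph{Error bounds without \eqref{eq:hyp}.} Theorem \ref{thm:main} holds on every shape regular family of meshes, provided that $\partial L/\partial u$ grows at most linearly in $u$ and, if $s\leq n/4$, that the functions $a(x,\cdot)$ are comparable for different $x$. The growth of $a$ is arbitrary. The theorem also holds without these two conditions if the meshes are quasi-uniform or algebraically graded, or if \eqref{eq:hyp} is assumed. As in \cite{O2}, the optimal control must satisfy second order sufficient conditions.
\item \emph{Failure of \eqref{eq:hyp}.} For $n\geq3$ and small $s$, Theorem \ref{thm:counter} gives shape regular meshes on which \eqref{eq:hyp} is false, even for a linear equation. The first result therefore cannot be obtained by proving \eqref{eq:hyp}.
\item \emph{Sharp rates.} The last row of the table needs assumption (C), which asks for slightly more than $\frac12-s$ derivatives of the data in $x$ and is void for $s>\frac12$. No exterior ball condition is used. By Theorem \ref{thm:sharp}, these rates are attained on quasi-uniform meshes by both schemes, for every $s$ and every $\Omega$.
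\end{enumerate}

The idea behind the first result is as follows. Let $\N$ be the union of the elements on which the discrete state is large. On $\N$ we know nothing about the coefficient of the discrete adjoint equation except its sign. We show that $\N$ has small capacity on every scale above $h$. Consequently, the finite element functions that \emph{vanish on $\N$} approximate solutions at the same rate as the whole finite element space. All duality arguments are then carried out with such functions.

\section{Notation and preliminaries}
We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and we extend functions on $\Omega$ by zero. The relation $\mathsf a\lesssim\mathsf b$ means $\mathsf a\leq C\mathsf b$, where $C$ may depend on the data and on the constants of the mesh family, but not on the individual mesh or on the admissible control. Two-sided bounds are written with $\approx$. For $t\in(0,1]$ we set
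\begin{equation}\label{eq:eps}
\vartheta:=\min\{s,\tfrac12\},\qquad
\ve(t):=\begin{cases}t^{\vartheta},& s\neq\frac12,\\ t^{1/2}(1+|\log t|)^{1/2},& s=\frac12.\end{cases}
\end{equation}

\subsection{Function spaces}
The space $\Hs$ consists of the functions in $H^s(\R^n)$ supported in $\bar\Omega$, and $H^{-s}(\Omega)$ is its dual. We have $\Hs=(L^2(\Omega),H^1_0(\Omega))_{s,2}$; see \cite{McLean}. We denote by $\mathbb B$ the space of functions in the Besov space $B^{s+1/2}_{2,\infty}(\R^n)$ that are supported in $\bar\Omega$.

\subsection{The fractional Laplace operator}
Let $C(n,s)\approx s(1-s)$ be the normalization constant of $(-\Delta)^s$, and let $k(x,y):=\frac12C(n,s)|x-y|^{-n-2s}$. Define
\[
\Gamma(v,w)(x):=\int_{\R^n}(v(x)-v(y))(w(x)-w(y))k(x,y)\,\mathrm dy,\qquad\Gamma(v):=\Gamma(v,v),
\]
together with $\A(v,w):=\int\Gamma(v,w)$ and $\|v\|_s^2:=\A(v,v)$. Integrals without a domain are over $\R^n$. We use the Sobolev inequality $\|v\|_{L^{2n/(n-2s)}(\R^n)}\lesssim\|v\|_s$ on $H^s(\R^n)$ and the product rule
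\begin{equation}\label{eq:product}
(-\Delta)^s(\zeta v)=\zeta(-\Delta)^sv+v(-\Delta)^s\zeta-2\Gamma(\zeta,v).
\end{equation}
For bounded $\zeta$ and $v$ of finite energy, expanding the differences of products gives
\begin{gather}
\Big|\,\|\zeta v\|_s-\Big(\int\zeta^2\Gamma(v)\Big)^{1/2}\Big|\leq\Big(\int v^2\Gamma(\zeta)\Big)^{1/2},\label{eq:leibniz}\\
\|\zeta v\|_s^2-\A(v,\zeta^2v)=\iint v(x)v(y)(\zeta(x)-\zeta(y))^2k\leq\int v^2\Gamma(\zeta).\label{eq:cacc}
\end{gather}

A \emph{cutoff at scale $r$} is a function $\zeta$ supported in a ball $B(x_0,Cr)$ with Lipschitz constant at most $C/r$. It satisfies
\begin{equation}\label{eq:cutoff}
\Gamma(\zeta)(x)\lesssim r^{-2s}(1+|x-x_0|/r)^{-n-2s}.
\end{equation}
The same bound holds for $|(-\Delta)^s\zeta|$ if $|D^2\zeta|\lesssim r^{-2}$. By \eqref{eq:cutoff}, $\Gamma(\zeta)$ is bounded in $L^{n/2s}(\R^n)$ independently of $r$. Hence \eqref{eq:leibniz} and the Sobolev inequality give
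\begin{equation}\label{eq:mult}
\|\zeta v\|_s\lesssim\|v\|_s\qquad\forall v\in H^s(\R^n),
\end{equation}
uniformly in $r$. Finally, if at most $N$ of the functions $v_i$ are nonzero at any point, the Cauchy--Schwarz inequality inside the double integral gives
\begin{equation}\label{eq:overlap}
\Big\|\sum_iv_i\Big\|_s^2\leq2N\sum_i\|v_i\|_s^2.
\end{equation}

\subsection{Assumptions}\label{sec:assumptions}
Fix $q\in[2,\infty)$ with $q>n/2s$. Subscripts denote derivatives in the second variable. Conditions involving $x,y\in\Omega$ are meant to hold outside a fixed null set. Throughout the paper, $a$ and $L$ are Carath\'eodory functions, of class $C^2$ in the second variable, with the following properties.
\begin{itemize}[leftmargin=1.2cm]
\item[(A)] $a(\cdot,0)\in L^q(\Omega)$ and $a_u\geq0$. On each set $\Omega\times[-m,m]$, the functions $a_u$ and $a_{uu}$ are bounded and uniformly Lipschitz in $u$.
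\item[(B)] $L(\cdot,0)\in L^1(\Omega)$, $L_u(\cdot,0)\in L^q(\Omega)$, and $L_{uu}$ is bounded on each set $\Omega\times[-m,m]$.
\end{itemize}
These are the assumptions on the data in \cite[Theorems 7.4 and 7.7]{O2}, with the local Lipschitz continuity of $L_u$ understood uniformly in $x$. The next conditions are used only where stated.
\begin{itemize}[leftmargin=1.2cm]
\item[(C)] If $s\leq\frac12$, there is $\sigma\in(\frac12-s,1)$ such that, for $F\in\{a,a_u,L_u\}$ and all $m>0$,
\[
\int_\Omega\int_\Omega\sup_{|t|\leq m}\frac{|F(x,t)-F(y,t)|^2}{|x-y|^{n+2\sigma}}\,\mathrm dx\,\mathrm dy<\infty.
\]
\item[(D.1)] $|a(x,t)-a(x,0)|\lesssim|t|+|a(y,t)-a(y,0)|$ for $x,y\in\Omega$ and $t\in\R$.
\item[(D.2)] $|L_u(x,t)-L_u(x,0)|\lesssim|t|$ for $x\in\Omega$ and $t\in\R$.
\end{itemize}
Condition (D.1) does not limit the growth of $a$. It holds for $a=a_0(x,u)+c(x)g(u)$ whenever $a_0$ is globally Lipschitz in $u$, $g$ is nondecreasing, and $c$ lies between two positive constants. The cost $L=\frac12(u-u_d(x))^2$ with $u_d\in L^q(\Omega)$ satisfies (B) and (D.2). It meets the requirement in (C) if $u_d\in H^\sigma(\Omega)$.

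\section{Fractional semilinear PDEs}
\subsection{Weak formulation}
Let $\Z:=\{z\in L^2(\Omega):\mathfrak a\leq z\leq\mathfrak b\}$. For $z\in\Z$, the state $u_z\in\Hs\cap L^\infty(\Omega)$ solves
\begin{equation}\label{eq:state}
\A(u_z,v)+(a(\cdot,u_z),v)=(z,v)\qquad\forall v\in\Hs.
\end{equation}
By \cite[Theorem 3.1]{O1}, this problem has a unique solution for every right-hand side in $L^r(\Omega)$, $n/2s<r\leq q$, and
\begin{equation}\label{eq:stampacchia}
\|u_z\|_s+\|u_z\|_{L^\infty(\Omega)}\lesssim\|z-a(\cdot,0)\|_{L^r(\Omega)}.
\end{equation}
We write $\G:H^{-s}(\Omega)\to\Hs$ for the solution operator in the case $a\equiv0$.

\subsection{Regularity estimates}
We rely on two known results.

\begin{proposition}[regularity on Lipschitz domains]\label{pro:known}
For every $s\in(0,1)$ there is $\beta_0>0$ such that
\begin{equation}\label{eq:shift}
\|\G g\|_{\mathbb B}\lesssim\|g\|_{B^{1/2-s}_{2,1}(\Omega)},\qquad
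\|\G g\|_{C^{\beta_0}(\R^n)}\lesssim\|g\|_{L^\infty(\Omega)}.
\end{equation}
\end{proposition}
\begin{proof}
See \cite[Theorem 2.3]{BLiN} and \cite[Proposition 2.6.9]{FR}, respectively.
\end{proof}

We measure regularity with the functional
\[
\K_t(v):=\inf\{\|v-w\|_s+t^{1/2}\|w\|_{\mathbb B}:\ w\in\mathbb B\},\qquad v\in\Hs,\quad t\in(0,1].
\]

\begin{lemma}[data in $L^2(\Omega)$]\label{lem:split}
For $g\in L^2(\Omega)$, $t\in(0,1]$, and $r>0$,
\[
\K_t(\G g)\lesssim\ve(t)\,r^{-\vartheta}\big(\|\G g\|_s+r^s\|g\|\big).
\]
In particular, $\K_t(\G g)\lesssim\ve(t)\|g\|$.
\end{lemma}
\begin{proof}
Let $s\leq\frac12$. Write $g=g'+g''$, where $g''$ contains the frequencies of modulus at most $1/t$. Then $\|\G g'\|_s\lesssim\|g'\|_{H^{-s}(\R^n)}\lesssim t^s\|g\|$. The Cauchy--Schwarz inequality over the dyadic blocks gives
\[
\|g''\|_{B^{1/2-s}_{2,1}(\R^n)}\lesssim\Big(\sum_{1\leq2^j\leq2/t}2^{j(1-2s)}\Big)^{1/2}\|g\|\lesssim t^{-1/2}\ve(t)\|g\|.
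\]
Since $\vartheta=s$, the claim follows from \eqref{eq:shift}.

Let $s>\frac12$. By reiteration, $B^{1/2-s}_{2,1}(\Omega)=(H^{-s}(\Omega),L^2(\Omega))_{1/2s,1}$. The norm of $g$ in this space is thus at most $Cr^{-1/2}\|\G g\|_s^{1-1/2s}(r^s\|g\|)^{1/2s}$, and \eqref{eq:shift} applies again.
\end{proof}

The next lemma localizes this estimate and gains a small power of the radius. A related commutator argument is used in \cite[Lemma 3.5]{LW}.

\begin{lemma}[local regularity]\label{lem:local}
There is $\beta\in(0,\vartheta/2]$ with the following property. Let $u=\G f$ with $\|f\|_{L^q(\Omega)}\lesssim1$. Then $\|u\|_{C^\beta(\R^n)}\lesssim1$. Moreover, for $x_0\in\bar\Omega$ and $0<R\lesssim1$ there are $w\in\Hs$ and $c_0\in\R$, with $c_0=0$ unless $\bar B(x_0,2R)\subset\Omega$, such that $w=u-c_0$ on $B(x_0,R)$ and
\[
\K_t(w)\lesssim R^{n/2-s+\beta}\min\{1,\ve(t)R^{-\vartheta}\}\qquad\forall t\in(0,1].
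\]
\end{lemma}
\begin{proof}
Fix $q_0\in(n/2s,q)$ and split $f$ at the level $|f|=\Lambda\geq1$. By \eqref{eq:shift} and \eqref{eq:stampacchia},
\[
|u(x)-u(y)|\lesssim\Lambda|x-y|^{\beta_0}+\Lambda^{1-q/q_0}.
\]
Optimizing in $\Lambda$ gives the H\"older bound for some $\beta>0$. We decrease $\beta$ so that $\beta\leq\min\{\vartheta/2,2s-n/q\}$.

Put $c_0:=u(x_0)$ if $\bar B(x_0,2R)\subset\Omega$, and $c_0:=0$ otherwise. In both cases $v:=u-c_0$ satisfies $|v(x)|\lesssim(R+|x-x_0|)^\beta$ on $\R^n$. Let $\chi$ be a smooth cutoff supported in $B(x_0,2R)$ and equal to one on $B(x_0,R)$. Set $w:=\chi v\in\Hs$. By \eqref{eq:cacc}, \eqref{eq:cutoff}, and $\beta<s$,
\[
\|w\|_s^2\leq(f,\chi^2v)+\int v^2\Gamma(\chi)\lesssim R^{n-n/q+\beta}+R^{n-2s+2\beta}\lesssim R^{n-2s+2\beta}.
\]
This is the first of the two bounds for $\K_t(w)$. Together with \eqref{eq:leibniz} it also gives $\int_{B(x_0,R)}\Gamma(u)\lesssim R^{n-2s+2\beta}$. The latter holds for all $R>0$, because $\|u\|_s\lesssim1$.

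By \eqref{eq:product}, $w=\G F$ with $F=\chi f+v(-\Delta)^s\chi-2\Gamma(\chi,u)$. H\"older's inequality and \eqref{eq:cutoff} bound the first two terms in $L^2(\Omega)$ by $CR^{n/2-2s+\beta}$. For the third,
\[
\|\Gamma(\chi,u)\|^2\leq\int\Gamma(\chi)\Gamma(u)\lesssim R^{-2s}\sum_{j\geq0}2^{-j(n+2s)}(2^jR)^{n-2s+2\beta}\lesssim R^{n-4s+2\beta}.
\]
Lemma \ref{lem:split} with $r=R$ gives the second bound.
\end{proof}

\section{Fractional semilinear PDE-constrained optimization}
The control problem is to minimize $j(z):=J(u_z,z)$ over $\Z$.

\subsection{First order optimality conditions}
The adjoint state $p_z\in\Hs$ solves
\begin{equation}\label{eq:adjoint}
\A(p_z,v)+(a_u(\cdot,u_z)p_z,v)=(L_u(\cdot,u_z),v)\qquad\forall v\in\Hs.
\end{equation}
The functional $j$ is of class $C^2$ on $L^q(\Omega)$, and \cite[section 4]{O1}
\begin{equation}\label{eq:derivatives}
\begin{aligned}
j'(z)v&=(p_z+\alpha z,v),\\
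j''(z)v^2&=\alpha\|v\|^2+\int_\Omega\big[L_{uu}(\cdot,u_z)-p_za_{uu}(\cdot,u_z)\big]\phi^2,
\end{aligned}
\end{equation}
where $\phi\in\Hs$ solves $(-\Delta)^s\phi+a_u(\cdot,u_z)\phi=v$ in $\Omega$. A local minimizer $\bar z$, with state $\bar u$ and adjoint state $\bar p$, satisfies
\begin{equation}\label{eq:vi}
(\bar p+\alpha\bar z,z-\bar z)\geq0\qquad\forall z\in\Z.
\end{equation}
Equivalently, $\bar z=\min\{\mathfrak b,\max\{\mathfrak a,-\bar p/\alpha\}\}$.

By \eqref{eq:stampacchia}, $u_z$ and $p_z$ are bounded in $L^\infty(\Omega)$ uniformly in $z\in\Z$. Hence $u_z=\G f_z$ and $p_z=\G g_z$, where $f_z:=z-a(\cdot,u_z)$ and $g_z:=L_u(\cdot,u_z)-a_u(\cdot,u_z)p_z$ are uniformly bounded in $L^q(\Omega)$. If we subtract the equations for two controls and use $a_u\geq0$, we obtain
\begin{equation}\label{eq:lipschitz}
\|u_z-u_{z'}\|_s+\|p_z-p_{z'}\|_s+\|f_z-f_{z'}\|+\|g_z-g_{z'}\|\lesssim\|z-z'\|\qquad\forall z,z'\in\Z.
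\end{equation}

\subsection{Second order optimality conditions}
Let $\bar z$ satisfy \eqref{eq:vi} and put $\bar{\mathfrak p}:=\bar p+\alpha\bar z$. The critical cone $C_{\bar z}$ consists of the $v\in L^2(\Omega)$ with $v\geq0$ where $\bar z=\mathfrak a$, $v\leq0$ where $\bar z=\mathfrak b$, and $v=0$ where $\bar{\mathfrak p}\neq0$. The second order sufficient condition is
\begin{equation}\label{eq:ssc}
j''(\bar z)v^2>0\qquad\forall v\in C_{\bar z}\setminus\{0\}.
\end{equation}
By \cite[Theorem 4.1]{O2}, it implies $j(z)-j(\bar z)\gtrsim\|z-\bar z\|^2$ for $z\in\Z$ near $\bar z$ in $L^2(\Omega)$. The next lemma is a mesh-free form of the contradiction argument in \cite{ACT,O2}.

\begin{lemma}[stability]\label{lem:stability}
Let $\bar z\in\Z$ satisfy \eqref{eq:vi} and \eqref{eq:ssc}. If $z\in\Z$ is close enough to $\bar z$ in $L^2(\Omega)$ and $\xi\in L^2(\Omega)$ satisfies $(p_z+\alpha z+\xi,\bar z-z)\geq0$, then $\|z-\bar z\|\lesssim\|\xi\|$.
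\end{lemma}
\begin{proof}
Otherwise there are such pairs $(z_k,\xi_k)$ with $0<t_k:=\|z_k-\bar z\|\to0$ and $\|\xi_k\|/t_k\to0$. We may assume that $v_k:=(z_k-\bar z)/t_k\rightharpoonup v$ in $L^2(\Omega)$. By the mean value theorem there is $\hat z_k$ between $\bar z$ and $z_k$ with
\begin{equation}\label{eq:mvt}
(\bar{\mathfrak p},v_k)+t_k\,j''(\hat z_k)v_k^2=j'(z_k)v_k\leq\|\xi_k\|.
\end{equation}
Since $(\bar{\mathfrak p},v_k)\geq0$ and $j''(\hat z_k)v_k^2$ is bounded, we get $(\bar{\mathfrak p},v)=0$. The sign conditions in the definition of $C_{\bar z}$ pass from $v_k$ to $v$, and they imply $\bar{\mathfrak p}v\geq0$ pointwise. Thus $v\in C_{\bar z}$.

Along a subsequence, the bracket in \eqref{eq:derivatives} converges boundedly almost everywhere, by \eqref{eq:lipschitz}. The linearized states converge in $L^2(\Omega)$, by compactness. Therefore
\[
j''(\hat z_k)v_k^2\to j''(\bar z)v^2+\alpha(1-\|v\|^2)>0.
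\]
But \eqref{eq:mvt} gives $j''(\hat z_k)v_k^2\leq\|\xi_k\|/t_k\to0$, a contradiction.
\end{proof}

\subsection{Regularity estimates}
Assumption (C) gives the optimal variables the full regularity in \eqref{eq:shift}.

\begin{theorem}[Besov regularity]\label{thm:besov}
If \textup{(C)} holds and $\bar z\in\Z$ satisfies \eqref{eq:vi}, then $\bar u,\bar p\in\mathbb B$.
\end{theorem}
\begin{proof}
For $s>\frac12$ we have $L^2(\Omega)\subset B^{1/2-s}_{2,1}(\Omega)$, and \eqref{eq:shift} suffices. Let $s\leq\frac12$. Interpolation between \eqref{eq:shift} and the energy estimate shows that $\G$ maps $H^\tau(\Omega)$ into $H^{\tau+2s}(\R^n)$ for $0\leq\tau<\frac12-s$.

Suppose that $\bar u,\bar p\in H^\tau(\Omega)$ with $s\leq\tau<1$; this is true for $\tau=s$. Then $\bar z\in H^\tau(\Omega)$, as a Lipschitz function of $\bar p$. Since $\bar u$ and $\bar p$ are bounded, assumptions (A)--(C) and the triangle inequality in the Gagliardo seminorm give $f_{\bar z},g_{\bar z}\in H^{\min\{\tau,\sigma\}}(\Omega)$. If $\tau>\frac12-s$, this space embeds in $B^{1/2-s}_{2,1}(\Omega)$ and we are done. If not, then $f_{\bar z},g_{\bar z}\in H^{\tau-s}(\Omega)$ yields $\bar u,\bar p\in H^{\tau+s}(\Omega)$. The first case is reached after finitely many steps.
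\end{proof}

\section{Finite element approximation of fractional semilinear PDEs}
We consider a shape regular family of conforming simplicial meshes $\T$ of $\bar\Omega$. We put $h_T:=\operatorname{diam}T$ and $h:=\max_Th_T\leq1$. The nodes are denoted by $x_i$ and the hat functions by $\varphi_i$. The space $\V(\T)$ consists of the continuous piecewise linear functions that vanish on $\partial\Omega$. We write $\Pi$ for the $L^2(\Omega)$-projection onto piecewise constants, and
\[
E(v):=\inf\{\|v-v_\T\|_s:\ v_\T\in\V(\T)\}.
\]

For each interior node choose an element $T_i\ni x_i$. Define $Iv\in\V(\T)$ by letting $(Iv)(x_i)$ be the value at $x_i$ of the $L^2(T_i)$-projection of $v$ onto affine functions. The operator $I$ is a local projection onto $\V(\T)$. By the usual patchwise arguments (cf.\ \cite{SZ}), it is bounded in $L^2(\Omega)$, $L^\infty(\Omega)$, and $H^1_0(\Omega)$, and $\|v-Iv\|\lesssim h\|\nabla v\|$ on $H^1_0(\Omega)$. The constants do not depend on the choice of the $T_i$. Interpolation and the projection property give
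\begin{equation}\label{eq:I}
\|v-Iv\|_s+h^{-s}\|v-Iv\|\lesssim E(v)\qquad\forall v\in\Hs.
\end{equation}

\begin{lemma}[approximation]\label{lem:approx}
For $v\in\Hs$ we have $E(v)\lesssim\K_h(v)$ and $\|v-\Pi v\|\lesssim\ve(h)\K_h(v)$.
\end{lemma}
\begin{proof}
For the first bound it suffices to show that $E(w)\lesssim h^{1/2}$ when $\|w\|_{\mathbb B}=1$ and $h$ is small. Since $\Omega$ is Lipschitz, a smooth partition of unity reduces this to the case in which $\operatorname{supp}w+h\nu+\bar B(0,h)\subset\Omega$ for a fixed vector $\nu$. Translate $w$ by $h\nu$ and mollify at scale $h$ to get $w_h\in C_0^\infty(\Omega)$. Then $\hat w_h(\xi)=\lambda(h\xi)\hat w(\xi)$, where $\lambda$ is a Schwartz function with $\lambda(0)=1$. Summing over dyadic blocks,
\[
\|w-w_h\|_s^2\lesssim\sum_{j\geq0}\min\{1,2^jh\}^22^{-j}\lesssim h,\qquad
\|w_h\|_{H^2}^2\lesssim\sum_{j\geq0}\frac{2^{j(3-2s)}}{(1+2^jh)^4}\lesssim h^{2s-3}.
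\]
The Scott--Zhang operator \cite{SZ} gives $E(w_h)\lesssim h^{2-s}\|w_h\|_{H^2}\lesssim h^{1/2}$.

For the second bound, split $v$ at frequency $1/h$ and use the Poincar\'e inequality on each element. This gives $\|v-\Pi v\|^2\lesssim\int\min\{1,h|\xi|\}^2|\hat v|^2$. The integral is at most $Ch^{2s}\|v\|_s^2\leq C\ve(h)^2\|v\|_s^2$. For $v\in\mathbb B$ it is also at most
\[
C\sum_{j\geq0}\min\{1,2^jh\}^22^{-j(2s+1)}\|v\|_{\mathbb B}^2\lesssim h\,\ve(h)^2\|v\|_{\mathbb B}^2.
\]
The claim follows from the definition of $\K_h$.
\end{proof}

\subsection{The discrete problem}
Fix $z\in\Z$ and write $u=u_z$. By monotonicity there is a unique $u_\T\in\V(\T)$ with
\begin{equation}\label{eq:dstate}
\A(u_\T,v_\T)+(a(\cdot,u_\T),v_\T)=(z,v_\T)\qquad\forall v_\T\in\V(\T).
\end{equation}
Fix $\mathfrak m\geq1$ such that $|u|,|Iu|\leq\mathfrak m$ for all $z\in\Z$ and all meshes. Put $e_\T:=u_\T-Iu$, and let $c\geq0$ be the difference quotient defined by $a(\cdot,u_\T)-a(\cdot,Iu)=c\,e_\T$. For all $v_\T\in\V(\T)$,
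\begin{equation}\label{eq:erroreq}
\A(e_\T,v_\T)+(c\,e_\T,v_\T)=\A(u-Iu,v_\T)+(a(\cdot,u)-a(\cdot,Iu),v_\T).
\end{equation}
On the right-hand side, $a$ is evaluated only in $[-\mathfrak m,\mathfrak m]$. Taking $v_\T=e_\T$ and using \eqref{eq:I} and Lemmas \ref{lem:split} and \ref{lem:approx}, we obtain
\begin{equation}\label{eq:cea}
\|e_\T\|_s+\|u-u_\T\|_s\lesssim E(u)\lesssim\ve(h).
\end{equation}

The $L^2(\Omega)$-estimates will be proved in each of the following settings.
\begin{itemize}[leftmargin=1.2cm]
\item[(H.1)] Condition (D.2) holds, and either (D.1) holds or $s>n/4$.
\item[(H.2)] There is $\mu\geq1$ such that $h_T\approx h\,(h^\mu+\operatorname{dist}(T,\partial\Omega))^{1-1/\mu}$ for all elements of all meshes.
\item[(H.3)] The discrete states under consideration satisfy \eqref{eq:hyp}.
\end{itemize}
Setting (H.1) asks nothing of the meshes beyond shape regularity. Setting (H.2) describes quasi-uniform ($\mu=1$) and algebraically graded meshes. Setting (H.3) is that of \cite{O2}.

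\subsection{A weighted energy estimate}
We combine weighted norms, as in \cite{Natterer}, with superapproximation, as in \cite{NS,BLeN}. The weight is chosen to be strictly $s$-superharmonic, so that no duality argument is needed. In this subsection we use only that $a$ is nondecreasing and locally Lipschitz in $u$, that $a(\cdot,0)\in L^q(\Omega)$, and (D.1).

Fix $0<\delta<\min\{\beta,\frac n2-s\}$ and put $\gamma:=n-2s-2\delta>0$. For $x_0\in\bar\Omega$ and $\ell\in(0,4]$ define
\[
\rho(x):=(\ell^2+|x-x_0|^2)^{1/2},\qquad
\omega(x):=\int_\ell^\infty(t^2+|x-x_0|^2)^{-\frac{n-2s}2}\,t^{2\delta-1}\,\mathrm dt.
\]
The extremals of the Sobolev inequality \cite{Lieb} satisfy
\[
(-\Delta)^s(t^2+|x|^2)^{-\frac{n-2s}2}=c_{n,s}\,t^{2s}(t^2+|x|^2)^{-\frac{n+2s}2},\qquad c_{n,s}>0.
\]
We split the integral at $t=\rho$ for upper bounds and restrict it to $[\rho,2\rho]$ for lower bounds. This gives, uniformly in $x_0$ and $\ell$,
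\begin{equation}\label{eq:weight}
\omega\approx\rho^{-\gamma},\qquad|D^j\omega|\lesssim\omega\rho^{-j}\quad(j=1,2),\qquad(-\Delta)^s\omega\gtrsim\omega\rho^{-2s}.
\end{equation}
We define
\[
\|v\|_\omega^2:=\int\omega\,\Gamma(v)+\int\omega\rho^{-2s}v^2,\qquad
\|\psi\|_*^2:=\iint\frac{(\psi(x)-\psi(y))^2}{\omega(x)+\omega(y)}\,k(x,y).
\]
For $v,\psi\in\Hs$ and $w\in\V(\T)$ we have
\begin{equation}\label{eq:three}
|\A(v,\psi)|\lesssim\|v\|_\omega\|\psi\|_*,\qquad\A(w,\omega w)\gtrsim\|w\|_\omega^2,\qquad\|\omega w\|_*\lesssim\|w\|_\omega.
\end{equation}
The first bound is the Cauchy--Schwarz inequality. The second follows from \eqref{eq:weight} and the identity $\A(w,\omega w)=\int\omega\Gamma(w)+\frac12\int w^2(-\Delta)^s\omega$. For the third, by symmetry consider the pairs with $\omega(y)\leq\omega(x)$. For these, \eqref{eq:weight} gives
\[
|(\omega w)(x)-(\omega w)(y)|\lesssim\omega(x)\big(|w(x)-w(y)|+|w(x)|\min\{1,|x-y|/\rho(x)\}\big),
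\]
and we square and integrate in $y$.

The next lemma controls the nonlinear term. It is the only direct use of (D.1).

\begin{lemma}[the nonlinear term]\label{lem:nonlinear}
Assume \textup{(D.1)}, and let $e^*_\T:=\sum_i|e_\T(x_i)|\varphi_i$. Then
\[
\int_Tc\,|e_\T|\,e^*_\T\lesssim\int_T(1+c)\,e_\T^2\qquad\forall T\in\T.
\]
\end{lemma}
\begin{proof}
Where $|u_\T|\leq2\mathfrak m$ we have $c\lesssim1$, and it suffices to use $\|e^*_\T\|_{L^2(T)}\lesssim\|e_\T\|_{L^2(T)}$. We treat $T_+:=T\cap\{u_\T>2\mathfrak m\}$; the set where $u_\T<-2\mathfrak m$ is handled in the same way.

Let $b(x,t):=t+a(x,t)-a(x,0)$. This function is increasing in $t$, and (D.1) says that $b(x,t)\lesssim b(y,t)$ for $t>0$. On $T_+$, the quantities $(1+c)e_\T$ and $b(\cdot,u_\T)$ are both at least $\mathfrak m$, and they differ by the bounded function $b(\cdot,Iu)$. Hence they are comparable.

Suppose that $T_+\neq\emptyset$, and let $H:=\max_Tu_\T>2\mathfrak m$. On $T_+$ we have
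\[
e^*_\T=2\sum_i\max\{e_\T(x_i),0\}\varphi_i-e_\T\leq2(H+\mathfrak m)\leq3H.
\]
Let $\Phi$ be the homothety with ratio $\frac12$ about a vertex of $T$ at which $u_\T=H$. Then $u_\T\circ\Phi=(u_\T+H)/2\geq u_\T$ on $T$. In particular, $\Phi(T_+)\subset T_+$ and $e_\T\geq H/2$ on $\Phi(T_+)$. Moreover, $b(x,u_\T(x))\lesssim b(\Phi x,u_\T(\Phi x))$ on $T_+$. Therefore
\[
\int_{T_+}c\,e_\T\,e^*_\T\lesssim H\int_{T_+}b(\cdot,u_\T)\lesssim H\int_{\Phi(T_+)}b(\cdot,u_\T)\lesssim\int_T(1+c)\,e_\T^2,
\]
as claimed.
\end{proof}

\begin{theorem}[weighted error estimate]\label{thm:weighted}
Assume \textup{(D.1)}. There is $\kappa\in(0,\frac12]$, independent of $x_0$, $\ell$, $z$, and $\T$, such that the condition
\begin{equation}\label{eq:kappa}
h_T\leq\kappa\rho(x)\qquad\forall x\in T,\ \forall T\in\T
\end{equation}
implies
\[
\|e_\T\|_\omega\lesssim\|u-Iu\|_\omega\lesssim\min\big\{\ve(h)\,\ell^{\delta+\beta-\vartheta},\ \ve(h)^{\beta/\vartheta}\big\}.
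\]
\end{theorem}
\begin{proof}
\emph{Step} 1: \emph{superapproximation.} By \eqref{eq:kappa}, $\rho$ and $\omega$ are comparable to constants $\rho_T$ and $\omega_T$ on each element. Let $\psi_\T\in\V(\T)$ be the nodal interpolant of $\omega e_\T$, and put
\[
\xi:=\omega e_\T-\psi_\T=\sum_i(\omega-\omega(x_i))\,e_\T(x_i)\,\varphi_i.
\]
By \eqref{eq:weight}, on each $T$,
\[
|\xi|\lesssim\kappa\,\omega_T\,e^*_\T,\qquad
|\nabla\xi|\lesssim h_T\|D^2(\omega e_\T)\|_{L^\infty(T)}\lesssim\kappa\,\omega_T\big(|\nabla e_\T|+\rho_T^{-1}\|e_\T\|_{L^\infty(T)}\big).
\]
Write $\xi=\sum_i\xi\varphi_i$, summing over all nodes. The function $\xi$ vanishes at the nodes and on $\partial\Omega$. Hence $\xi\varphi_i$ is Lipschitz on $\R^n$, with constant at most $C\max_{T\ni x_i}\|\nabla\xi\|_{L^\infty(T)}$, and it is supported in the star of $x_i$. Also $\|\xi\varphi_i\|_*^2\lesssim\omega(x_i)^{-1}\|\xi\varphi_i\|_s^2$, because one of the two integration variables lies in that star. Since \eqref{eq:overlap} holds for $\|\cdot\|_*$ as well, \eqref{eq:cutoff} gives
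\begin{align*}
\|\xi\|_*^2&\lesssim\sum_T\omega_T^{-1}h_T^{n+2-2s}\|\nabla\xi\|_{L^\infty(T)}^2\\
&\lesssim\kappa^2\sum_T\omega_T\Big(h_T^{2-2s}\|\nabla e_\T\|_{L^2(T)}^2+\rho_T^{-2s}\|e_\T\|_{L^2(T)}^2\Big)\lesssim\kappa^2\|e_\T\|_\omega^2.
\end{align*}
The last step uses $h_T^{2-2s}\|\nabla e_\T\|_{L^2(T)}^2\lesssim\int_T\Gamma(e_\T)$, which holds by scaling because $e_\T$ is affine on $T$.

\emph{Step} 2: \emph{the first inequality.} Take $v_\T=\psi_\T=\omega e_\T-\xi$ in \eqref{eq:erroreq}. Since $\rho\lesssim1$ on $\Omega$, we have $\int\omega v^2\lesssim\|v\|_\omega^2$ for $v\in\Hs$. By \eqref{eq:three}, Step 1, and Lemma \ref{lem:nonlinear}, the left-hand side of \eqref{eq:erroreq} is at least
\[
(C_0-C\kappa)\|e_\T\|_\omega^2+(1-C\kappa)\int_\Omega c\,\omega\,e_\T^2,
\]
where $C_0,C>0$ do not depend on $\kappa$. The right-hand side is at most $C\|u-Iu\|_\omega\|e_\T\|_\omega$. We now fix $\kappa$ small.

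\emph{Step} 3: \emph{the second inequality.} Let $r_j:=2^{j+1}\ell$. Choose a partition of unity $\{\zeta_j\}_{j\geq0}$ by cutoffs at scale $r_j$, with $\zeta_j$ supported in $\bar B(x_0,r_j)\cap\{\rho\geq r_j/4\}$. Put $v_j:=\zeta_j(u-Iu)$. Only indices with $r_j\lesssim1$ contribute.

On $\{\rho\geq r_j/8\}$ we have $\omega\lesssim r_j^{-\gamma}$. On the complementary set we have $\Gamma(v_j)\lesssim r_j^{-n-2s}\|v_j\|^2$, and the integral of $\omega$ over this set is at most $Cr_j^{n-\gamma}$. The Sobolev inequality gives $\|v_j\|\lesssim r_j^s\|v_j\|_s$. It follows that $\|v_j\|_\omega\lesssim r_j^{-\gamma/2}\|v_j\|_s$.

By \eqref{eq:kappa} and shape regularity, the elements that meet $\bar B(x_0,r_j)$ and their neighbors lie in a ball $B(x_0,R)$ with $R\approx r_j$. Take $w$ and $c_0$ from Lemma \ref{lem:local}. The operator $I$ is local, and if $c_0\neq0$ these elements have no boundary nodes, so that $I$ reproduces constants there. Hence $v_j=\zeta_j(w-Iw)$. By \eqref{eq:mult}, \eqref{eq:I}, and Lemma \ref{lem:approx}, $\|v_j\|_s\lesssim\K_h(w)$. Altogether,
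\[
\|u-Iu\|_\omega\leq\sum_j\|v_j\|_\omega\lesssim\sum_jr_j^{\delta+\beta}\min\{1,\ve(h)r_j^{-\vartheta}\}.
\]
Since $0<\delta+\beta<\vartheta$, this sum is bounded by a multiple of $\ve(h)\ell^{\delta+\beta-\vartheta}$, and also by a multiple of $\ve(h)^{(\delta+\beta)/\vartheta}\leq\ve(h)^{\beta/\vartheta}$.
\end{proof}

A first consequence is that (H.2) implies (H.3) on fine meshes. The truncation in the proof is the one used for local equations in \cite{CM}.

\begin{corollary}[uniform convergence on graded meshes]\label{cor:uniform}
Under \textup{(H.2)}, we have $\|u-u_\T\|_{L^\infty(\Omega)}\to0$ as $h\to0$, uniformly in $z\in\Z$. Condition \textup{(D.1)} is not required.
\end{corollary}
\begin{proof}
Replace $a(x,t)$ by $a(x,\pm2\mathfrak m)$ for $\pm t>2\mathfrak m$. This does not change $u$, and the new nonlinearity satisfies (D.1). It suffices to prove the claim for the truncated problem. Indeed, its discrete solution is then bounded by $2\mathfrak m$ for small $h$, so it solves \eqref{eq:dstate}.

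Choose $\delta$ with $\mu\delta\leq\beta/2$. Let $x_0\in T_0\in\T$ and $\ell:=\Lambda h_{T_0}$ with $\Lambda\geq1$. For $x\in T$ we have $\operatorname{dist}(T,\partial\Omega)\leq\operatorname{dist}(T_0,\partial\Omega)+2\rho(x)$. Since $h^\mu\lesssim h_{T_0}$, (H.2) gives
\[
h_T\lesssim h_{T_0}+h\,\rho(x)^{1-1/\mu}\lesssim h_{T_0}^{1/\mu}\rho(x)^{1-1/\mu}\leq\Lambda^{-1/\mu}\rho(x).
\]
So \eqref{eq:kappa} holds for a fixed large $\Lambda$, and $\ell\leq4$ for small $h$. We have $\|e_\T\|_\omega^2\geq\int_{T_0}\omega\rho^{-2s}e_\T^2\gtrsim\ell^{2\delta}\|e_\T\|_{L^\infty(T_0)}^2$. Theorem \ref{thm:weighted} thus gives
\[
\|e_\T\|_{L^\infty(\Omega)}\lesssim h^{-\mu\delta}\ve(h)^{\beta/\vartheta}\to0.
\]
Finally, $\|u-Iu\|_{L^\infty(\Omega)}\lesssim h^\beta$ by Lemma \ref{lem:local}.
\end{proof}

\subsection{The exceptional set}
Fix $M\geq2\mathfrak m$ and define
\[
\N:=\bigcup\{T\in\T:\|u_\T\|_{L^\infty(T)}>M\},\qquad\V_\N:=\{v_\T\in\V(\T):v_\T=0\text{ on }\N\}.
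\]
Let $E_\N(v)$ be the distance from $v$ to $\V_\N$ in the norm $\|\cdot\|_s$. Under (H.2) or (H.3) we choose $M$ so that $\N=\emptyset$ for small $h$. Under (H.1) we take $M=2\mathfrak m$, and $\N$ need not be empty. Note that $\|e_\T\|_{L^\infty(T)}\geq1$ for every element $T\subset\N$.

\begin{lemma}[capacity]\label{lem:capacity}
Let $v\in H^s(\R^n)$, and let $D$ be a union of elements $T$ on which $v$ is affine and $\|v\|_{L^\infty(T)}\geq1$. Then there is $\eta\in H^s(\R^n)$ with $0\leq\eta\leq1$, $\eta=1$ on $D$, and $\|\eta\|_s\lesssim\|v\|_s$.
\end{lemma}
\begin{proof}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator. For $x\in T\subset D$, shape regularity gives $\mathcal Mv(x)\gtrsim|T|^{-1}\int_T|v|\gtrsim1$. As in \cite{Kinnunen}, sublinearity gives $|\mathcal Mv(\cdot+y)-\mathcal Mv|\leq\mathcal M(v(\cdot+y)-v)$. Since $\mathcal M$ is bounded on $L^2(\R^n)$, we get $\|\mathcal Mv\|_s\lesssim\|v\|_s$. Take $\eta:=\min\{1,C\mathcal Mv\}$.
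\end{proof}

The following theorem is the main step of the analysis.

\begin{theorem}[approximation from $\V_\N$]\label{thm:VN}
Assume one of \textup{(H.1)--(H.3)}, and let $h$ be small. Then
\begin{align}
E_\N(\G g)&\lesssim E(\G g)+E(u)\,\|g\|_{L^q(\Omega)}&&\forall g\in L^q(\Omega),\label{eq:VN1}\\
E_\N(\G g)&\lesssim\ve(h)\,\|g\|&&\forall g\in L^2(\Omega).\label{eq:VN2}
\end{align}
\end{theorem}
\begin{proof}
If $\N=\emptyset$, the claims follow from Lemmas \ref{lem:split} and \ref{lem:approx}. So assume (H.1), and write $\phi:=\G g$.

\emph{Step} 1: \emph{a reduction.} Let $I_\N$ be a version of $I$ in which $T_i\subset\N$ whenever $x_i\in\N$. If $w\in\Hs$ vanishes on $\N$, then $I_\N w\in\V_\N$. By \eqref{eq:I}, for every such $w$,
\begin{equation}\label{eq:reduction}
E_\N(\phi)\leq\|\phi-I_\N\phi\|_s+\|I_\N(\phi-w)\|_s\lesssim E(\phi)+\|\phi-w\|_s.
\end{equation}

\emph{Step} 2: \emph{bounded $\phi$.} Let $g\in L^r(\Omega)$ with $r>n/2s$. Apply Lemma \ref{lem:capacity} to $v=e_\T$ and $D=\N$. By \eqref{eq:cea}, the resulting function satisfies $\|\eta\|_s\lesssim E(u)$. By \eqref{eq:cacc}, \eqref{eq:stampacchia}, and the Sobolev inequality,
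\[
\|\eta\phi\|_s^2\leq(g,\eta^2\phi)+\|\phi\|_{L^\infty(\Omega)}^2\|\eta\|_s^2\lesssim\|g\|_{L^r(\Omega)}^2\,E(u)^2.
\]
Take $w=(1-\eta)\phi$ in \eqref{eq:reduction}. The choice $r=q$ proves \eqref{eq:VN1}. If $s>n/4$ we may choose $r=2$, and this proves \eqref{eq:VN2}. It remains to prove \eqref{eq:VN2} under (D.1), when $\phi$ may be unbounded.

\emph{Step} 3: \emph{the capacity of $\N$ at scale $2^{-j}$.} Fix nested, shape regular, quasi-uniform auxiliary meshes $\T_j$, $j\geq0$, whose element diameters are at most $2^{-j}$ and comparable to $2^{-j}$. They are unrelated to $\T$. Let $j_*$ be the largest integer with $h\leq\kappa2^{-j_*}$.

Let $j\leq j_*$, and let $\varphi\in\V(\T_j)$ be a hat function with node $x_0$. Put $\ell:=4\cdot2^{-j}$, so that \eqref{eq:kappa} holds. The elements of $\T$ that meet $\operatorname{supp}\varphi$ lie in $\bar B(x_0,\ell/2)$. Let $\zeta$ be a cutoff at scale $\ell$ that equals one on this ball. We have $\zeta^2\lesssim\ell^\gamma\omega$ and, by \eqref{eq:cutoff}, $\Gamma(\zeta)\lesssim\ell^\gamma\omega\rho^{-2s}$. So \eqref{eq:leibniz} and Theorem \ref{thm:weighted} give
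\[
\|\zeta e_\T\|_s\lesssim\ell^{\gamma/2}\|e_\T\|_\omega\lesssim\ve(h)\,\ell^{\,n/2-s-\vartheta+\beta}.
\]
Lemma \ref{lem:capacity}, applied to $\zeta e_\T$, provides $\eta_\varphi$ with $\eta_\varphi=1$ on $\N\cap\operatorname{supp}\varphi$. By \eqref{eq:mult},
\begin{equation}\label{eq:localcap}
\|\varphi\,\eta_\varphi\|_s\lesssim\ve(h)\,2^{-j(n/2-s-\vartheta+\beta)}.
\end{equation}

\emph{Step} 4: \emph{a multilevel cutoff.} Let $I_j$ be the operator $I$ on $\T_j$. Put $\phi_0:=I_0\phi$ and $\phi_j:=I_j\phi-I_{j-1}\phi\in\V(\T_j)$ for $j\geq1$. By \eqref{eq:I} and Lemmas \ref{lem:split} and \ref{lem:approx},
\[
\|\phi_j\|\lesssim(1+j)^{1/2}\,2^{-j(s+\vartheta)}\|g\|,\qquad\Big\|\phi-\sum_{j\leq j_*}\phi_j\Big\|_s\lesssim\ve(h)\|g\|.
\]
Expand $\phi_j=\sum_\varphi c_\varphi\varphi$ in the hat functions of $\T_j$, so that $\sum_\varphi c_\varphi^2\approx2^{jn}\|\phi_j\|^2$. The function
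\[
w:=\sum_{j\leq j_*}\sum_\varphi c_\varphi\,\varphi\,(1-\eta_\varphi)\in\Hs
\]
vanishes on $\N$. On level $j$, \eqref{eq:overlap} and \eqref{eq:localcap} give
\[
\Big\|\sum_\varphi c_\varphi\,\varphi\,\eta_\varphi\Big\|_s\lesssim\ve(h)\,2^{j(s+\vartheta-\beta)}\|\phi_j\|\lesssim\ve(h)\,(1+j)^{1/2}\,2^{-j\beta}\|g\|.
\]
These bounds are summable in $j$. Hence $\|\phi-w\|_s\lesssim\ve(h)\|g\|$, and \eqref{eq:reduction} gives \eqref{eq:VN2}.
\end{proof}

\subsection{Error estimates}
Theorem \ref{thm:VN} allows a duality argument that uses only test functions in $\V_\N$.

\begin{lemma}[duality]\label{lem:duality}
Assume one of \textup{(H.1)--(H.3)}, and let $h$ be small. Let $0\leq\tilde c\lesssim1$ be measurable, and let $d\in\Hs$ and $\tau\geq0$ satisfy
\[
|\A(d,\psi)+(\tilde c\,d,\psi)|\leq\tau\|\psi\|\qquad\forall\psi\in\V_\N.
\]
Then $\|d\|\lesssim\ve(h)\|d\|_s+\tau$.
\end{lemma}
\begin{proof}
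Let $\phi\in\Hs$ solve $(-\Delta)^s\phi+\tilde c\phi=d$ in $\Omega$. Then $\|\phi\|_s\lesssim\|d\|$ and $\phi=\G(d-\tilde c\phi)$. By \eqref{eq:VN2} there is $\psi\in\V_\N$ with $\|\phi-\psi\|_s\lesssim\ve(h)\|d\|$. In particular, $\|\psi\|\lesssim\|d\|$. Therefore
\[
\|d\|^2\leq\A(d,\phi-\psi)+(\tilde c\,d,\phi-\psi)+\tau\|\psi\|\lesssim\big(\ve(h)\|d\|_s+\tau\big)\|d\|,
\]
which is the claim.
\end{proof}

\begin{theorem}[error estimate for the state]\label{thm:state}
Assume one of \textup{(H.1)--(H.3)}, and let $h$ be small. Then $\|u-u_\T\|\lesssim\ve(h)E(u)$.
\end{theorem}
\begin{proof}
Outside $\N$, let $\tilde c$ be the difference quotient of $a$ between $u$ and $u_\T$. On $\N$, put $\tilde c:=0$. Then $0\leq\tilde c\lesssim1$. By \eqref{eq:state} and \eqref{eq:dstate}, Lemma \ref{lem:duality} applies to $d=u-u_\T$ with $\tau=0$. Now use \eqref{eq:cea}.
\end{proof}

\subsection{Unbounded discrete states}
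We now show that $\N$ can be nonempty for every choice of $M$. The construction adapts Oswald's idea \cite{Oswald} of using nested, rapidly shrinking shells to destabilize the $L^2$-projection in the maximum norm. Here the ratio of the shells is fixed, so the meshes are shape regular.

\begin{theorem}[failure of \eqref{eq:hyp}]\label{thm:counter}
Let $n\geq3$ and let $\Omega$ be a regular simplex. For every sufficiently small $s>0$ there are $f\in L^\infty(\Omega)$ and a shape regular sequence of meshes with $h\to0$ on which the Galerkin approximations of $\G f$ are unbounded in $L^\infty(\Omega)$.
\end{theorem}
\begin{proof}
\emph{Step} 1: \emph{the mesh.} Let $S$ be a regular simplex with barycenter $0$ and vertices $y_0,\dots,y_n$. For $0<t<1/n$ and $j\in\mathbb Z$ put $S_j:=(-t)^jS$. The shell $S_0\setminus S_1$ is triangulated by the simplices
\[
\operatorname{conv}\big(\{y_i:i\in P\}\cup\{-ty_i:i\notin P\}\big),\qquad\emptyset\neq P\subsetneq\{0,\dots,n\}.
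\]
This is the Schlegel diagram of the cross-polytope, and it does not subdivide the faces of $S_0$ or $S_1$. Scaled copies triangulate all shells $S_j\setminus S_{j+1}$. Let $\psi_j$ be the piecewise linear function that equals one at the vertices of $S_j$ and zero at all other vertices.

Let $\mathscr S_N$ be the mesh of $S$ formed by the first $N$ shells and the core $S_N$. For fixed $t$ it is shape regular, uniformly in $N$. Let $w_N$ be the Galerkin solution on $\mathscr S_N$ of the linear problem in $S$ with right-hand side $1$. We claim that $\sup_N\|w_N\|_{L^\infty(S)}=\infty$ if $t$, and then $s<\frac12$, are chosen small enough.

\emph{Step} 2: \emph{the matrix.} Put $b_k:=\A(\psi_1,\psi_{1+k})/\int\psi_1$. For $|k|\geq3$ the two supports are separated. Since $C(n,s)\lesssim s$, we get $|b_k|\leq C_t\,s\min\{1,t^{nk}\}$ for these $k$. For $|k|\leq2$, Plancherel's theorem gives $b_k\to\int\psi_1\psi_{1+k}/\int\psi_1$ as $s\to0$.

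As $t\to0$, the simplices with $|P|=n$ fill $S$ up to a set of vanishing measure. On each of them $\psi_1$ is a barycentric coordinate and $\psi_0=1-\psi_1$. So the limits above tend to
\[
b^0_0:=\frac2{n+2},\qquad b^0_{-1}:=\frac n{n+2},\qquad b^0_k:=0\ \text{ otherwise.}
\]
Let $\lambda:=5/4$. Given $\epsilon>0$, we can thus fix $t$ so that $\sum_k|b_k-b_k^0|\lambda^k\leq\epsilon$ for all small $s$.

\emph{Step} 3: \emph{proof of the claim.} By symmetry, $w_N$ takes a single value on the vertices of each $S_j$. Suppose that $(w_N)$ is bounded in $L^\infty(S)$. Then a subsequence converges boundedly almost everywhere to $\sum_{j\geq1}U_j\psi_j$, where $(U_j)$ is bounded. Since $s<\frac12$, the functions $(-\Delta)^s\psi_i$ are bounded. We may therefore pass to the limit in $\A(w_N,\psi_i)=\int\psi_i$. After scaling we find $\sum_{j\geq1}b_{j-i}U_j=t^{2s(i-1)}$ for $i\geq1$.

With $U_0:=0$ and $X:=\sup_j\lambda^{-j}|U_j|<\infty$, these equations read
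\[
2U_i+nU_{i-1}=(n+2)\big(t^{2s(i-1)}+R_i\big),\qquad|R_i|\leq\epsilon\lambda^iX.
\]
Since $(U_j)$ is bounded and $2\lambda/n<1$, we can solve them from infinity:
\[
U_{i-1}=\frac{n+2}n\sum_{k\geq0}\Big(-\frac2n\Big)^k\big(t^{2s(i+k-1)}+R_{i+k}\big).
\]
This gives $X\leq C_n(1+\epsilon X)$, so $X\leq2C_n$ for small $\epsilon$. For $i=1$ it then gives $0=(1+2t^{2s}/n)^{-1}+O(\epsilon)$, with a constant that depends only on $n$. This is impossible for small $\epsilon$.

\emph{Step} 4: \emph{fine meshes.} For $k\geq n+2$, the Freudenthal subdivision of $\Omega$ into $k^n$ simplices contains a translate $S'$ of $\bar\Omega/k$ that does not touch $\partial\Omega$. Replace $S'$ by a scaled copy of $\mathscr S_N$. Let $w_N$ now denote the Galerkin solution in $S'$ with right-hand side $1$, extended by zero.

For each interior node $x_i$ of the Freudenthal mesh, choose an element $T_i\ni x_i$ other than $S'$. Let $\varphi_i^*$ be the affine function on $T_i$ that is dual to the hat functions and associated with $x_i$. On the refined mesh of $\Omega$, the function $w_N$ is the Galerkin solution for the right-hand side
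\[
f_N:=\mathbf 1_{S'}+\sum_i\Big(\A(w_N,\varphi_i)-\int_{S'}\varphi_i\Big)\varphi_i^*.
\]
For fixed $k$, the hat functions $\varphi_i$ of these nodes do not depend on $N\geq1$, and $\|w_N\|_s$ is bounded. Hence $(f_N)$ is bounded in $L^\infty(\Omega)$, whereas $(w_N)$ is not. Choose $N=N(k)$ so that the discrete solution operator has norm at least $k$ on $L^\infty(\Omega)$. The uniform boundedness principle provides $f$.
\end{proof}

\begin{remark}[consequences for the control problem]\rm
Take these meshes, $a(x,u)=-f(x)$, and $\mathfrak a<0<\mathfrak b$. If $L=0$, then (H.1) holds, the discrete optimal controls vanish, and the optimal discrete states are unbounded. Now let $L=-\Lambda(u)$, where $\Lambda\geq0$ is smooth, vanishes on $[-\mathfrak m,\mathfrak m]$, and grows fast enough. The continuous optimal value is $0$, but the discrete cost of $z=0$ tends to $-\infty$ along a subsequence. So on general shape regular meshes, even the convergence of the optimal values requires some growth condition on $L$.
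\end{remark}

\section{Finite element approximation of the adjoint equation}
We keep $z$, $u$, $u_\T$, and $\N$ as above, and write $p=p_z$. The discrete adjoint state $p_\T\in\V(\T)$ solves
\begin{equation}\label{eq:dadjoint}
\A(p_\T,v_\T)+(a_u(\cdot,u_\T)p_\T,v_\T)=(L_u(\cdot,u_\T),v_\T)\qquad\forall v_\T\in\V(\T).
\end{equation}
In each of the settings (H.1)--(H.3), and for small $h$,
\begin{equation}\label{eq:Lu}
|L_u(x,t)-L_u(x,u(x))|\lesssim|t-u(x)|\quad\text{for $t$ between $u(x)$ and $u_\T(x)$.}
\end{equation}
For $|t|\leq M$ this follows from (B). Larger values occur only under (H.1). For them we use (D.2) and $|t|+|u(x)|\leq3|t-u(x)|$.

\begin{theorem}[error estimates for the adjoint state]\label{thm:adjoint}
Assume one of \textup{(H.1)--(H.3)}, and let $h$ be small. Then
\[
\|p-p_\T\|_s\lesssim E(u)+E(p),\qquad\|p-p_\T\|\lesssim\ve(h)\big[E(u)+E(p)\big].
\]
\end{theorem}
\begin{proof}
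Write $a':=a_u(\cdot,u)$ and $a'_\T:=a_u(\cdot,u_\T)\geq0$. Outside $\N$ we have $a'_\T\lesssim1$ and $|a'-a'_\T|\lesssim|u-u_\T|$.

Let $\psi\in\V_\N$ and $w:=p_\T-\psi$. By \eqref{eq:adjoint} and \eqref{eq:dadjoint},
\[
\|w\|_s^2+(a'_\T w,w)=\A(p-\psi,w)+(L_u(\cdot,u_\T)-L_u(\cdot,u),w)+(a'p-a'_\T\psi,w).
\]
On $\N$ we have $a'p-a'_\T\psi=a'(p-\psi)$, because $\psi$ vanishes there. Outside $\N$ the same expression equals $(a'-a'_\T)p+a'_\T(p-\psi)$. Since $p$ is bounded, in both cases its modulus is at most $C(|p-\psi|+|u-u_\T|)$. With \eqref{eq:Lu} we obtain $\|w\|_s\lesssim\|p-\psi\|_s+\|u-u_\T\|$. Hence
\[
\|p-p_\T\|_s\lesssim E_\N(p)+\|u-u_\T\|\lesssim E(p)+E(u),
\]
by \eqref{eq:VN1} with $g=g_z$ and by \eqref{eq:cea}.

For the second bound put $\tilde c:=a'_\T\mathbf 1_{\Omega\setminus\N}$ and $d:=p-p_\T$. For $\psi\in\V_\N$,
\[
\A(d,\psi)+(\tilde c\,d,\psi)=\int_{\Omega\setminus\N}\big[L_u(\cdot,u)-L_u(\cdot,u_\T)+(a'_\T-a')p\big]\psi.
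\]
So Lemma \ref{lem:duality} applies with $\tau=C\|u-u_\T\|$. The first bound and Theorem \ref{thm:state} finish the proof.
\end{proof}

\section{Finite element approximation of the fractional control problem}
\subsection{The fully discrete and the semidiscrete scheme}
For $z\in\Z$ put $j_\T(z):=J(u_\T,z)$, where $u_\T$ solves \eqref{eq:dstate}. Both schemes minimize $j_\T$ over $Q\Z\subset\Z$. The \emph{fully discrete} scheme has $Q=\Pi$. The \emph{semidiscrete} scheme, or variational discretization \cite{Hinze}, has $Q$ equal to the identity. A local minimizer $\bar z_\T$, with discrete state $\bar u_\T$ and discrete adjoint state $\bar p_\T$, satisfies
\begin{equation}\label{eq:dvi}
(\bar p_\T+\alpha\bar z_\T,z-\bar z_\T)\geq0\qquad\forall z\in Q\Z.
\end{equation}

\begin{theorem}[convergence]\label{thm:convergence}
Assume \textup{(H.1)} or \textup{(H.2)}, and let $\bar z\in\Z$ satisfy \eqref{eq:vi} and \eqref{eq:ssc}. For small $h$, each scheme has local minimizers $\bar z_\T$ with $\|\bar z-\bar z_\T\|\to0$.
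\end{theorem}
\begin{proof}
By \eqref{eq:Lu} and Theorem \ref{thm:state}, $\sup_{\Z}|j-j_\T|\to0$. Take a closed ball about $\bar z$ in $L^2(\Omega)$ on which $j$ has quadratic growth. For small $h$ it contains $Q\bar z$. Since $j_\T$ is weakly lower semicontinuous, it has a minimizer $\bar z_\T$ on the intersection of this ball with $Q\Z$. Then
\[
\|\bar z_\T-\bar z\|^2\lesssim j(\bar z_\T)-j(\bar z)\leq2\sup_{\Z}|j-j_\T|+j(Q\bar z)-j(\bar z)\to0.
\]
So $\bar z_\T$ eventually lies in the interior of the ball, and it is a local minimizer.
\end{proof}

\subsection{Error estimates}
We can now prove the main result. Recall that (A) and (B) are in force, that the meshes are shape regular, and that $\ve$ is defined in \eqref{eq:eps}.

\begin{theorem}[error estimates]\label{thm:main}
Let $n\geq2$ and $s\in(0,1)$, and assume one of \textup{(H.1)--(H.3)}. Let $\bar z\in\Z$ satisfy \eqref{eq:vi} and \eqref{eq:ssc}. For either scheme, let $\bar z_\T\in Q\Z$ satisfy \eqref{eq:dvi} and converge to $\bar z$ in $L^2(\Omega)$ as $h\to0$. Put
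\[
\mathfrak e_\T:=\|\bar z-\bar z_\T\|+\|\bar u-\bar u_\T\|+\|\bar p-\bar p_\T\|.
\]
Then, for small $h$,
\begin{equation}\label{eq:main1}
\mathfrak e_\T\lesssim\ve(h)\big[E(\bar u)+E(\bar p)\big]+\|\bar p-Q\bar p\|\lesssim\ve(h)^2.
\end{equation}
If \textup{(C)} also holds, then $\|\bar u-\bar u_\T\|_s+\|\bar p-\bar p_\T\|_s\lesssim h^{1/2}$ and
\begin{equation}\label{eq:main2}
\mathfrak e_\T\lesssim h^{1/2}\ve(h)\approx
\begin{cases}h^{s+1/2},&s<\frac12,\\ h|\log h|^{1/2},&s=\frac12,\\ h,&s>\frac12.\end{cases}
\end{equation}
\end{theorem}
\begin{proof}
Let $u$ and $p$ be the exact state and adjoint state of the control $\bar z_\T$. Take $z=Q\bar z$ in \eqref{eq:dvi}. Since $Q$ is an orthogonal projection and $Q\bar z_\T=\bar z_\T$, we get
\[
(Q\bar p_\T+\alpha\bar z_\T,\bar z-\bar z_\T)\geq0.
\]
Lemma \ref{lem:stability} with $\xi=Q\bar p_\T-p$ and Theorem \ref{thm:adjoint} give
\[
\|\bar z-\bar z_\T\|\lesssim\|p-\bar p_\T\|+\|p-Qp\|\lesssim\ve(h)\big[E(u)+E(p)\big]+\|p-Qp\|.
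\]
By \eqref{eq:lipschitz} and Lemma \ref{lem:approx}, replacing $(u,p)$ by $(\bar u,\bar p)$ changes the last expression by at most $C\ve(h)\|\bar z-\bar z_\T\|$. For small $h$ this term is absorbed into the left-hand side. This proves the first inequality in \eqref{eq:main1} for the control. For the state and the adjoint state it follows from \eqref{eq:lipschitz} and Theorems \ref{thm:state} and \ref{thm:adjoint}. In the same way, using \eqref{eq:cea},
\[
\|\bar u-\bar u_\T\|_s+\|\bar p-\bar p_\T\|_s\lesssim E(\bar u)+E(\bar p)+\|\bar z-\bar z_\T\|.
\]

By Lemma \ref{lem:approx}, the middle expression in \eqref{eq:main1} is at most $C\ve(h)[\K_h(\bar u)+\K_h(\bar p)]$. The bracket is $O(\ve(h))$ by Lemma \ref{lem:split}. Under (C) it is $O(h^{1/2})$ by Theorem \ref{thm:besov}. This proves the remaining claims.
\end{proof}

\begin{remark}[comparison with earlier results]\rm
In setting (H.3), the bound \eqref{eq:main1} has the hypotheses of \cite[Theorems 7.4 and 7.7]{O2}. It removes the logarithms for $s\neq\frac12$ and lowers their power for $s=\frac12$. In settings (H.1) and (H.2) no bound on the discrete states is assumed, and Theorem \ref{thm:convergence} supplies the discrete minimizers. For $s<\frac12$, assumption (C) raises the exponent from $2s$ to $s+\frac12$, which does not degenerate as $s\to0$. We do not know whether (D.1) can be dropped from (H.1) when $s\leq n/4$.
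\end{remark}

\subsection{Error estimates on graded meshes}
The bound for graded meshes in \cite[Theorem 7.8]{O2} assumes \eqref{eq:hyp} and, in addition, uniform H\"older bounds for $\bar z_\T$ and $\bar u_\T$. The first inequality in \eqref{eq:main1} involves only the exact solution, so it gives the same power of the mesh parameter without the H\"older bounds. Under (H.1) or (H.2) it does not need \eqref{eq:hyp} either.

\begin{corollary}[graded meshes]
Let the hypotheses of Theorem \ref{thm:main} hold, and let $\Omega$ satisfy an exterior ball condition. Let $\mu=n/(n-1)$ and $s\geq\mu/4$. Assume that $a$, $a_u$, and $L_u$ are H\"older continuous in $x$, locally uniformly in $u$, with an exponent $\sigma\in(0,s]$ such that $\sigma\geq\mu/2-s$. Assume that, for a parameter $\mathsf h$, we have $h_T\lesssim\mathsf h^\mu$ if $T$ touches $\partial\Omega$ and $h_T\lesssim\mathsf h\operatorname{dist}(T,\partial\Omega)^{1-1/\mu}$ otherwise. Then, for small $\mathsf h$, the semidiscrete scheme satisfies
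\[
\mathfrak e_\T\lesssim\mathsf h^{\mu/2}\,|\log\mathsf h|^{\upsilon}\,\ve(\mathsf h),
\]
where $\upsilon=1$ for $s\neq\frac12$ and $\upsilon=2$ for $s=\frac12$.
\end{corollary}
\begin{proof}
The functions $f_{\bar z}$ and $g_{\bar z}$ are bounded, so $\bar u,\bar p\in C^s(\R^n)$ by \cite[Proposition 1.1]{RS}. Hence $\bar z\in C^s(\bar\Omega)$ and $f_{\bar z},g_{\bar z}\in C^\sigma(\bar\Omega)$. For such data, domains, and meshes, \cite[Theorem 3.5]{BLeN} states that $E(\bar u)+E(\bar p)\lesssim\mathsf h^{\mu/2}|\log\mathsf h|^\upsilon$. Insert this into \eqref{eq:main1} and use $h\lesssim\mathsf h$.
\end{proof}

\subsection{Sharpness}
We conclude by showing that \eqref{eq:main2} cannot be improved.

\begin{theorem}[lower bounds]\label{thm:sharp}
Let $\Omega$ be any bounded Lipschitz polytope, and let $s\in(0,1)$ and $\alpha>0$. There is a strictly convex problem of the form \eqref{eq:cost}--\eqref{eq:pde}, satisfying \textup{(A)}, \textup{(B)}, \textup{(C)}, \textup{(D.1)}, \textup{(D.2)}, and \eqref{eq:ssc}, with the following property. On every quasi-uniform family of meshes, both schemes satisfy $\|\bar z-\bar z_\T\|\gtrsim h^{1/2}\ve(h)$ for small $h$.
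\end{theorem}
\begin{proof}
Choose coordinates in which $\Omega\cap B(0,4R)=\{x_n>0\}\cap B(0,4R)$. Let $\chi\in C_0^\infty(B(0,2R))$ equal one on $B(0,R)$, and put $\bar z:=\chi\,(x_n)_+^s$. By the transmission property \cite{Grubb}, $(-\Delta)^s$ maps $(x_n)_+^sC_0^\infty(\R^n)$ to functions that are smooth up to the boundary of the upper half-space. Thus $\bar z=\G g$ with $g\in C^\infty(\bar\Omega)$.

Let $a=0$, $L(x,u)=-\alpha g(x)u$, and $\mathfrak b=-\mathfrak a>\|\bar z\|_{L^\infty(\Omega)}$. Then $\bar p=-\alpha\bar z$ and $j''(z)v^2=\alpha\|v\|^2$. So $\bar z$ is the optimal control, and all the listed assumptions hold.

\emph{The fully discrete scheme.} Let $T\subset B(0,R)$ and $d_T:=\max_Tx_n$. For $x,y\in T$ we have $|\bar z(x)-\bar z(y)|\geq s\,d_T^{s-1}|x_n-y_n|$. Hence
\[
\|\bar z-\bar z_\T\|^2\geq\|\bar z-\Pi\bar z\|^2\gtrsim h^2\sum_{T\subset B(0,R)}d_T^{2s-2}|T|\gtrsim h^2\int_0^{R/4}(h+t)^{2s-2}\,\mathrm dt\approx h\,\ve(h)^2.
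\]

\emph{The semidiscrete scheme for $s\neq\frac12$.} The function $-\bar p_\T/\alpha$ is the Galerkin approximation of $\G g=\bar z$. By Corollary \ref{cor:uniform}, applied to this linear equation, it is admissible for small $h$. It then equals $\bar z_\T$. So $e:=\bar z-\bar z_\T$ is $\A$-orthogonal to $\V(\T)$.

The number of elements $T\subset B(0,R)$ that touch $\partial\Omega$ is $\gtrsim h^{1-n}$. On each of them $-\partial_n^2\bar z\gtrsim h^{s-2}$. Second differences in $x_n$, taken inside the inscribed ball, show that $\|\bar z-\pi\|_{L^2(T)}^2\gtrsim h^{n+2s}$ for every affine function $\pi$. We also have $\int_T\Gamma(e)\gtrsim h^{-2s}\|e-\Pi e\|_{L^2(T)}^2$. Summing over these elements gives
\begin{equation}\label{eq:lower}
\|e\|^2\gtrsim h^{1+2s},\qquad\|e\|_s^2\gtrsim h,
\end{equation}
for every $s\in(0,1)$. The first bound settles the case $s<\frac12$. The second, together with $\|e\|_s^2=(g,e)\lesssim\|e\|$, settles the case $s>\frac12$.

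\emph{The semidiscrete scheme for $s=\frac12$.} Let $\theta\in C^\infty(\R)$ equal one on $(-\infty,1]$ and zero on $[2,\infty)$. For $0<r\leq1$ put $\psi_r(x):=(x_n)_+^{1/2}\theta(x_n/r)$, and write $\chi\psi_r=\G g_r$. The function $\bar z-\chi\psi_r$ lies in $C_0^\infty(\Omega)$, and its $H^2$-norm is $O(1/r)$. By orthogonality and \eqref{eq:lower},
\[
|\A(e,\bar z-\chi\psi_r)|\lesssim h^{3/2}r^{-1}\|e\|_s\lesssim(h/r)\,\|e\|_s^2.
\]
Since $\A(e,\bar z)=\|e\|_s^2$, there is a constant $\Lambda$ such that $(g_r,e)\geq\frac12\|e\|_s^2\gtrsim h$ for $\Lambda h\leq r\leq1$.

In one dimension, $t_+^{1/2}$ is $\frac12$-harmonic on $(0,\infty)$. Hence $(-\Delta)^{1/2}(t_+^{1/2}\theta)$ is bounded there, and it is $O(t^{-2})$ at infinity. With $\zeta=\chi$ and $v=\psi_r$, the last two terms of \eqref{eq:product} are bounded by $C\|\psi_r\|_{C^{1/4}(\R^n)}\lesssim r^{1/4}$. Therefore
\[
|g_r(x)|\lesssim|\chi(x)|\,r^{-1/2}(1+|x_n|/r)^{-2}+r^{1/4}\qquad\text{in }\Omega.
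\]
Sum over the $N\approx|\log h|$ dyadic values of $r$ in $[\Lambda h,1]$. We get $|\sum_rg_r|\lesssim1+(h+|x_n|)^{-1/2}$, and so $\|\sum_rg_r\|\lesssim N^{1/2}$. It follows that $Nh\lesssim(\sum_rg_r,e)\lesssim N^{1/2}\|e\|$. This is the bound $\|e\|\gtrsim h|\log h|^{1/2}$.
\end{proof}

\end{document}
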